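# Stable Minima of ReLU Networks and the Curse of Dimensionality: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Qiao, Wang and Parhi (2025) bounded the worst-case generalization gap of flat two-layer ReLU networks with inputs uniform on the unit ball of $\mathbb R^d$. Up to logarithms, it lies between $n^{-2/(d+1)}$ and $n^{-1/(2d+4)}$. We give a short proof of both bounds. The upper bound comes from testing the Hessian in two directions, counting samples in finitely many caps, and taking one orthogonal projection. The lower bound comes from flipping labels that the sample does not see. The only outside inputs are textbook inequalities; no metric entropy theorem, VC theory or Poisson approximation is needed. The argument also improves the upper rate to $n^{-1/(2d+2)}$ and corrects the dependence of the lower bound on the label range.

## 1 Introduction

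An overparameterized network can fit its training data in many ways, so its performance depends on which fits the optimizer can reach. Dynamical stability gives one restriction. Gradient descent with step size $\eta$ can settle stably only where the curvature of the loss is at most $2/\eta$ (Wu et al., 2018), and in practice it often runs near this threshold (Cohen et al., 2021). For two-layer ReLU networks, low curvature bounds a data-weighted path norm (Mulayoff et al., 2021; Nacson et al., 2023). Qiao et al. (2024) used this to prove generalization in one dimension, away from the ends of the data interval.

Liang et al. (2025) treated the whole unit ball in every dimension. Their main result, Theorem 3.5 of that paper, says that all flat networks generalize, but that the exponent of the worst-case rate is of order $1/d$. The proof occupies several appendices and imports a sharp entropy estimate from approximation theory. This suggests a question.

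> *How much of this machinery does the theorem need?*

We show that the volume of a cap, the size of a net on the sphere, and the basic Rademacher bounds are enough.

### 1.1 Contributions

1. We prove in a few lines that flatness bounds an activation-weighted path norm (Theorem 3.1). The bound does not involve the training loss.

2. We prove both halves of the generalization theorem for every $d\ge1$ (Theorem 3.2).
   - The upper bound has rate $n^{-1/(2d+2)}$. It implies the original bound, including its dependence on the step size and the amplitude.
   - The lower bound is $LD\,n^{-2/(d+1)}$ for networks bounded by $L$ and labels bounded by $D$. At $L=D$, the case that the original argument treats, this is the original bound.

3. The original lower bound is printed as $L^2n^{-2/(d+1)}$ for all $L\ge D$. We show that this cannot hold uniformly in $L/D$ and $n$, but does hold for each $L\ge D$ once $n$ is large (Section 3.2).

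The table shows what replaces each part of the original proof.

| Step | Liang et al. (2025) | This paper |
|---|---|---|
| Using flatness | A quoted eigenvalue bound, and an estimate of the residual part of the Hessian | Two test directions and Cauchy–Schwarz |
| Removing data dependence | Asymptotics of a population weight, then VC and pseudo-dimension bounds | Hoeffding's inequality on finitely many caps |
| Bounding complexity | A quoted sharp $L^\infty$ entropy bound, and a conditional decomposition of the risk | One projection inside a Rademacher average |
| Lower bound | Poissonization, de-Poissonization, a two-point bound, and a reduction through empirical risk minimization | A sign flip and linearity of expectation |

Two observations account for most of the savings.

**A projection can replace the entropy theorem.** We project onto the span of a coarse net of neurons and the affine functions of $(x,y)$. The projected part is controlled by its dimension, and the remainder is small for each neuron separately. The same step handles the labels and the unpenalized affine part of the network.

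**A lower bound in expectation needs no concentration.** The error that we force is a sum over empty caps. It suffices that each cap is empty with probability at least $1/2$.

### 1.2 Related Work

**Stable minima and data geometry.** We keep the geometric ideas of Liang et al. (2025): discarding a thin annulus, packing disjoint boundary caps, and placing neurons on empty caps, where they add no curvature. Theorem 3.1 is a variant of the inequalities in that paper and in Mulayoff et al. (2021) and Nacson et al. (2023). Liang et al. (2026a) extend the theory to other input distributions, again using entropy bounds, uniform concentration of the weight, and Poissonization. Liang et al. (2026b) treat convolutional networks. We know of no earlier simplification of the theorem.

**Complexity of convex hulls.** The projection device is due to Bousquet, Koltchinskii and Panchenko (2002, Theorem 1), who used it for Gaussian processes on convex hulls. Ball and Pajor (1990) and Makovoz (1996) give related estimates. We prove the version we need in full. Sharp approximation results for ReLU dictionaries (Siegel and Xu, 2024; Yang and Shi, 2026) are not required.

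**Rademacher and hypercube arguments.** Wu and Su (2023) combined stability with path-norm generalization bounds for stochastic gradient descent. In our argument, the usual path-norm bound (Neyshabur et al., 2015) would give only $n^{-1/(2d+6)}$, which is why we project. Our sign flip is the noiseless form of the hypercube method of Assouad (1983), familiar from no-free-lunch theorems.

## 2 Preliminaries, Notation, and Problem Setup

**Notation.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, let $\mu$ be its uniform distribution, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathbb B$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. For a unit vector $u$, the cap of depth $h$ is
$$C(u,h)=\{x\in\mathbb B: u^{\mathsf T}x\ge1-h\}.$$
We write $U_\rho$ for a maximal set of unit vectors with pairwise distances at least $\rho$.

**Networks and flatness.** With $\phi(z)=\max\{z,0\}$, a network of any finite width and its loss on $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ are
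$$f_\theta(x)=\sum_{k=1}^K v_k\phi(w_k^{\mathsf T}x-b_k)+\beta,\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2 .$$
As in Liang et al. (2025), we assume $0<\eta<2$. The set $\Theta_{\rm flat}(\eta;\mathcal D)$ consists of all $\theta$ at which $\mathcal L$ is twice differentiable and
$$\lambda_{\max}(\nabla^2\mathcal L(\theta))\le\Lambda:=2/\eta .$$
We call such parameters *flat*. Note that $\Lambda>1$.

**Risks.** A law $\mathcal P$ on $\mathbb B\times[-D,D]$ is *admissible* if its input marginal is $\mu$. The data are drawn i.i.d. from such a law. Put
$$R(f)=\mathbb E_{\mathcal P}(f(x)-y)^2,\qquad \hat R(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2 .$$
A *risk estimator* $\tilde R$ assigns a number to each pair $(f,\mathcal D)$. Its worst-case gap at amplitude $L$ is
$$\Delta(\tilde R)=\sup_{\mathcal P\text{ admissible}}\ \mathbb E_{\mathcal D}\ \sup_{\substack{\theta\in\Theta_{\rm flat}(\eta;\mathcal D)\\ \|f_\theta\|_\infty\le L}}\big|R(f_\theta)-\tilde R(f_\theta;\mathcal D)\big| .$$

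## 3 Main Results

We begin with the one consequence of flatness that the upper bound uses. Define the firing rate and the mean activation of neuron $k$ by
$$p_k=\frac1n\#\{i:w_k^{\mathsf T}x_i>b_k\},\qquad s_k=\frac1n\sum_{i=1}^n\phi(w_k^{\mathsf T}x_i-b_k).$$

**Theorem 3.1.** *For every data set and every flat $\theta$, we have $\sum_k|v_k|\,p_ks_k\le\Lambda$.*

The proof is in Appendix B.

### 3.1 Upper and Lower Bounds on the Generalization Gap

**Theorem 3.2.** *Let $d,n\ge1$ and $D>0$.*

*(a) Let $\mathcal P$ be admissible, $\delta\in(0,1)$ and $\ell=\log(4n/\delta)$. With probability at least $1-\delta$, every flat $\theta$ satisfies*
$$|R(f_\theta)-\hat R(f_\theta)|\ \lesssim\ M^2\,\Lambda^{\frac d{(d+1)(d+2)}}\Big(\frac\ell n\Big)^{\frac1{2d+2}},\tag{1}$$
*where $M=\max\{D,\|f_\theta\|_\infty,1\}$. On the same event,*
$$|R(f_\theta)-\hat R(f_\theta)|\ \lesssim\ \sqrt\ell\,\Big(\frac1\eta-\frac12+4M\Big)^{\frac d{d^2+4d+3}}M^2\,n^{-\frac1{2d+4}}.\tag{2}$$

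*(b) For every $L>0$,*
$$\inf_{\tilde R}\Delta(\tilde R)\gtrsim LD\,n^{-\frac2{d+1}}\qquad\text{and}\qquad\Delta(\hat R)\gtrsim L^2n^{-\frac2{d+1}}.\tag{3}$$

Part (a) is proved in Appendix C and part (b) in Appendix D. Inequality (2) is the upper bound of Liang et al. (2025, Theorem 3.5).

### 3.2 The Role of the Label Range

The lower bound in that theorem is stated as
$$\inf_{\tilde R}\Delta(\tilde R)\gtrsim L^2n^{-\frac2{d+1}}\qquad\text{for }L\ge D.\tag{4}$$
Its proof uses labeling functions of amplitude $L$, and so in effect takes $D=L$. Theorem 3.2(b) gives (4) in this case for every $n$. It therefore also gives (4) if the supremum over laws is read as allowing any label bound $D\le L$.

If $D$ is held fixed, (4) cannot hold for all $L$ and $n$ at once. The estimator $\tilde R(f)=\int f^2\,d\mu$ has error at most $2LD+D^2$, which contradicts (4) as $L\to\infty$.

The remaining reading of (4) is asymptotic, with $L\ge D$ fixed and $n$ large. A refinement of the construction proves this version too.

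**Proposition 3.3.** *There is $\gamma>0$, depending only on $\eta$, with the following property. If $L\ge D$ and $m$ is an integer with $1\le m\le n$ and $Lm^3\le\gamma n$, then*
$$\inf_{\tilde R}\Delta(\tilde R)\gtrsim LD\,(m/n)^{\frac2{d+1}} .$$

The proof is in Appendix E, and Theorem 3.2 does not depend on it. Taking $m=\lceil(L/D)^{(d+1)/2}\rceil$ gives (4), with a constant depending only on $d$, for all $n\ge\max\{m,Lm^3/\gamma\}$. Taking $m$ of order $n^{1/3}$ gives the stronger rate $n^{-4/(3d+3)}$ for fixed $L$, $D$ and $\eta$.

## 4 Discussion and Conclusion

Both bounds rest on the fact that a cap of depth $h$ has mass of order $h^{(d+1)/2}$. Deep caps contain many samples, so flatness restrains the neurons that fire on them. Shallow caps are often empty, so it does not restrain the neurons supported there.

For fixed parameters, the worst-case gap lies between $n^{-4/(3d+3)}$ and $n^{-1/(2d+2)}$, up to logarithms. We do not determine the exact exponent. As in the original theorem, the bounds concern the whole flat set and do not say which of its members gradient descent selects. The companion results on regression with Gaussian noise (Liang et al., 2025, Theorems 3.6 and 3.7) are separate statements and are not treated here.

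## References

- P. Assouad (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.
- K. Ball and A. Pajor (1990). The entropy of convex bodies with "few" extreme points. *London Math. Soc. Lecture Note Ser.* 158.
- O. Bousquet, V. Koltchinskii and D. Panchenko (2002). Some local measures of complexity of convex hulls and generalization bounds. *COLT*. arXiv:math/0405340.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*.
- T. Liang, D. Qiao, Y.-X. Wang and R. Parhi (2025). Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. *NeurIPS*. arXiv:2506.20779.
- T. Liang, A. Cloninger, R. Parhi and Y.-X. Wang (2026a). Generalization below the edge of stability: The role of data geometry. *ICLR*. arXiv:2510.18120.
- T. Liang, E. Singh, R. Parhi, A. Cloninger and Y.-X. Wang (2026b). Does sparse connectivity improve generalization? Convolutional networks below the edge of stability. arXiv:2603.04807.
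- Y. Makovoz (1996). Random approximants and neural networks. *J. Approx. Theory* 85.
- M. Mohri, A. Rostamizadeh and A. Talwalkar (2018). *Foundations of Machine Learning*, 2nd ed. MIT Press.
- R. Mulayoff, T. Michaeli and D. Soudry (2021). The implicit bias of minima stability: A view from function space. *NeurIPS*.
- M. S. Nacson, R. Mulayoff, G. Ongie, T. Michaeli and D. Soudry (2023). The implicit bias of minima stability in multivariate shallow ReLU networks. *ICLR*.
- B. Neyshabur, R. Tomioka and N. Srebro (2015). Norm-based capacity control in neural networks. *COLT*.
- D. Qiao, K. Zhang, E. Singh, D. Soudry and Y.-X. Wang (2024). Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. *NeurIPS*. arXiv:2406.06838.
- J. W. Siegel and J. Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24.
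- L. Wu, C. Ma and W. E (2018). How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. *NeurIPS*.
- L. Wu and W. J. Su (2023). The implicit regularization of dynamical stability in stochastic gradient descent. *ICML*. arXiv:2305.17490.
- J.-Q. Yang and L. Shi (2026). Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints. arXiv:2610.36854.

## A Overview of the Proofs

For the upper bound, consider the ball of radius $1-\varepsilon$. A neuron that bends inside this ball fires on a cap of depth $\varepsilon/2$. By Theorem 3.1, such neurons have total path norm at most $V\asymp\Lambda\varepsilon^{-(d+2)}$. The projection bounds the complexity of the resulting class by $\varepsilon+V^{d/(d+2)}\sqrt{\ell/n}$, and we choose $\varepsilon$ to balance the two terms.

For the lower bound, we label disjoint caps with random signs. Reversing the signs on the empty caps leaves the data unchanged, but changes the risk of a flat network supported on those caps.

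The standard facts (G1)–(G3) and (P1)–(P3) used below are stated in Appendix F.

## B Proof of Theorem 3.1: Regularity of Flat Networks

Let $\zeta$ be a direction in parameter space with two properties:

- $f_{\theta+\tau\zeta}(x_i)=f_\theta(x_i)+\tau g_i$ for all $i$ and all small $\tau\ge0$;
- $\frac1n\sum_ig_i\ge\|\zeta\|^2$.

The loss is then exactly quadratic in $\tau$ for small $\tau\ge0$, and
$$\|\zeta\|^4\le\frac1n\sum_ig_i^2=\zeta^{\mathsf T}\nabla^2\mathcal L(\theta)\,\zeta\le\Lambda\|\zeta\|^2 .$$
Hence $\|\zeta\|^2\le\Lambda$. We apply this to two directions.

First, move each $v_k$ to $v_k+\tau s_k$. The mean of $g$ is $\sum_ks_k^2=\|\zeta\|^2$, so $\sum_ks_k^2\le\Lambda$.

Second, move each $b_k$ to $b_k-\tau v_kp_k$. Neuron $k$ contributes $v_k^2p_k$ to $g_i$ if $w_k^{\mathsf T}x_i>b_k$, and a nonnegative amount otherwise. The mean of $g$ is at least $\sum_kv_k^2p_k^2=\|\zeta\|^2$, so $\sum_kv_k^2p_k^2\le\Lambda$.

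The Cauchy–Schwarz inequality gives $\sum_k|v_k|p_ks_k\le\Lambda$. ∎

## C Proof of Theorem 3.2(a): Upper Bound on the Gap

### C.1 The Projection Lemma

Let $\Phi$ be the set of neurons $x\mapsto\phi(u^{\mathsf T}x-t)$ with $\|u\|=1$ and $|t|\le1$. Let $\mathcal H(\varepsilon,V)$ be the class of continuous functions $r:\mathbb B\times[-D,D]\to[-1,1]$ that, on $\|x\|\le1-\varepsilon$, can be written as a finite sum
$$r(x,y)=(\text{an affine function of }(x,y))+\sum_ka_k\varphi_k(x),\qquad\varphi_k\in\Phi,\quad\sum_k|a_k|\le V .$$
With independent uniform signs $\sigma_i$, the Rademacher complexity of a class $\mathcal H$ is
$$\mathfrak R_n(\mathcal H)=\mathbb E_{\mathcal D,\sigma}\sup_{r\in\mathcal H}\frac1n\sum_i\sigma_ir(x_i,y_i).$$

**Lemma C.1.** *For $0<\varepsilon<1$ and $V\ge1$,*
$$\mathfrak R_n(\mathcal H(\varepsilon,V))\lesssim\varepsilon+V^{\frac d{d+2}}\sqrt{\log(4n)/n}.$$

*Proof.* A neuron is $1$-Lipschitz in each of $u$ and $t$, in the norm $\|\cdot\|_\infty$. By (G2), for every $\alpha\in(0,1]$ the set $\Phi$ therefore has an $\alpha$-net $\Phi_\alpha\subset\Phi$ of size $\lesssim\alpha^{-d}$.

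Put $\rho=V^{-2/(d+2)}$, so that $\rho^{-d/2}=V\rho=V^{d/(d+2)}$. We may assume $\rho\ge1/n$. Otherwise the claimed bound exceeds $1$, while $\mathfrak R_n\le1$.

Each sample with $\|x_i\|>1-\varepsilon$ adds at most $1/n$ to the supremum. In expectation these samples contribute at most $1-(1-\varepsilon)^d\le d\varepsilon$.

Now fix the data, and regard $\sigma$ and all functions as vectors indexed by the remaining samples. Let $\Pi$ be the orthogonal projection onto the span of $\Phi_\rho$ and the affine functions of $(x,y)$. Put $Q=I-\Pi$. Since $\|r\|\le\sqrt n$ and $Q$ annihilates the affine part of $r$,
$$\langle\sigma,r\rangle=\langle\Pi\sigma,r\rangle+\sum_ka_k\langle\sigma,Q\varphi_k\rangle\le\sqrt n\,\|\Pi\sigma\|+V\sup_{\varphi\in\Phi}|\langle\sigma,Q\varphi\rangle|.\tag{5}$$

For the first term, $\mathbb E\|\Pi\sigma\|^2=\operatorname{rank}\Pi\le|\Phi_\rho|+d+2\lesssim\rho^{-d}$.

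For the second, $Q$ annihilates $\Phi_\rho$, so $\|Q\varphi\|\le\rho\sqrt n$ for every $\varphi\in\Phi$. Replacing $\varphi$ by its nearest element of $\Phi_{1/n^2}$ changes $\langle\sigma,Q\varphi\rangle$ by at most $1/n\le\rho$. Applying (P2) to this finite net gives
$$\mathbb E\sup_{\varphi\in\Phi}|\langle\sigma,Q\varphi\rangle|\lesssim\rho\sqrt{n\log(4n)} .$$

The right side of (5) thus has expectation $\lesssim(\rho^{-d/2}+V\rho)\sqrt{n\log(4n)}$. Dividing by $n$ proves the lemma. ∎

### C.2 Proof of the Upper Bound

Define $\varepsilon$ by
$$\varepsilon^{d+1}=\Lambda^{\frac d{d+2}}\sqrt{\ell/n},$$
so that the right side of (1) is $M^2\varepsilon$. The gap never exceeds $4M^2$, so we may assume that $\varepsilon$ is below a small constant depending only on $d$.

**Step 1: every deep cap contains many inputs.** Let $q=\mu(C(u,\varepsilon/4))$, so $q\asymp\varepsilon^{(d+1)/2}$ by (G1). Since $\Lambda>1$, we have $n\ge\ell\,\varepsilon^{-2(d+1)}$. As $\varepsilon$ is small, this and (G2) give
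$$nq^2/2\ge\ell\qquad\text{and}\qquad|U_{\varepsilon/4}|\le n .$$
By (P1) and a union bound, with probability at least $1-ne^{-\ell}=1-\delta/4$, each cap $C(u,\varepsilon/4)$ with $u\in U_{\varepsilon/4}$ contains at least $nq/2$ inputs. Every cap of depth $\varepsilon/2$ contains one of these caps, because its center is within $\varepsilon/4$ of $U_{\varepsilon/4}$. We work on this event.

**Step 2: all flat networks lie in one fixed class.** Let $\theta$ be flat. Call neuron $k$ *crossing* if $|b_k|<(1-\varepsilon)\|w_k\|$. All other neurons are affine on $\|x\|\le1-\varepsilon$.

A crossing neuron satisfies $w_k^{\mathsf T}x-b_k\ge\varepsilon\|w_k\|/2>0$ on the cap $C(w_k/\|w_k\|,\varepsilon/2)$. Hence $p_k\ge q/2$ and $s_k\ge\varepsilon q\|w_k\|/4$. Theorem 3.1 gives
$$\sum_{k\text{ crossing}}|v_k|\,\|w_k\|\le V:=\frac{8\Lambda}{\varepsilon q^2}\asymp\Lambda\varepsilon^{-(d+2)} .$$
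Since $M\ge1$, the normalized residual $r_\theta(x,y)=(f_\theta(x)-y)/(2M)$ belongs to $\mathcal H(\varepsilon,V)$. This class depends on neither the sample nor $M$.

**Step 3: uniform convergence.** The gap of $f_\theta$ is $4M^2$ times the absolute difference between the population and sample means of $r_\theta^2$. By (P3) and Lemma C.1, outside a further event of probability at most $\delta/2$, every flat $\theta$ satisfies
$$|R(f_\theta)-\hat R(f_\theta)|\lesssim M^2\Big(\varepsilon+\Lambda^{\frac d{d+2}}\varepsilon^{-d}\sqrt{\ell/n}\Big)=2M^2\varepsilon .$$
This proves (1).

To obtain (2), combine (1) with the trivial bound $4M^2$ and use
$$\min\{1,\varepsilon\}\le\varepsilon^{\frac{d+2}{d+3}}=\Lambda^{\frac d{(d+1)(d+3)}}\Big(\frac\ell n\Big)^{\frac{d+2}{2(d+1)(d+3)}}\le\sqrt\ell\,\Lambda^{\frac d{d^2+4d+3}}\,n^{-\frac1{2d+4}} .$$
The last step holds because $\ell\ge1$ and $(d+2)^2\ge(d+1)(d+3)$. Finally, $\Lambda\le2(\frac1\eta-\frac12+4M)$. ∎

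## D Proof of Theorem 3.2(b): Lower Bound on the Gap

### D.1 Flipping Unseen Labels

**Lemma D.1.** *Let $A_1,\dots,A_N$ be disjoint measurable subsets of $\mathbb B$, and let $\psi_j:\mathbb B\to[0,1]$ be continuous and vanish outside $A_j$. Let $J$ be a set of indices determined by the inputs. Suppose that*

1. *$\mathbb P(j\in J)\ge1/2$ for every $j$;*
2. *no set $A_j$ with $j\in J$ contains an input;*
3. *almost surely, for all signs $\xi_j$ and all labels in $[-D,D]$, the function $L\sum_{j\in J}\xi_j\psi_j$ is realized by a flat parameter.*

*Then every risk estimator satisfies $\Delta(\tilde R)\ge LD\sum_{j=1}^N\int\psi_j\,d\mu$.*

*Proof.* For $\xi\in\{\pm1\}^N$, consider the admissible law with $y=D\sum_j\xi_j\mathbf 1_{A_j}(x)$. Let $R_\xi$ be its risk. Let $G(\xi)$ be the inner supremum in the definition of $\Delta(\tilde R)$ under this law.

Fix the inputs, and let $\xi'$ be $\xi$ with the signs in $J$ reversed. By condition 2, the two laws produce the same data set. The function $f=L\sum_{j\in J}\xi_j\psi_j$ is bounded by $L$, is realized by a flat parameter, and receives the same estimate under both laws.

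The two labelings differ only on the sets $A_j$ with $j\in J$. There the squared errors of $f$ differ by $(L\psi_j+D)^2-(L\psi_j-D)^2=4LD\psi_j$. Therefore
$$G(\xi)+G(\xi')\ge R_{\xi'}(f)-R_\xi(f)=4LD\sum_{j\in J}\int\psi_j\,d\mu .$$
The map $\xi\mapsto\xi'$ is a bijection. Averaging over $\xi$ and then over the inputs gives
$$\Delta(\tilde R)\ge2^{-N}\sum_\xi\mathbb E\,G(\xi)\ge2LD\sum_j\mathbb P(j\in J)\int\psi_j\,d\mu .$$
Condition 1 finishes the proof. ∎

### D.2 Proof of the Lower Bound

Let $h=c\,n^{-2/(d+1)}$. By (G1), we can choose $c=c(d)\in(0,1]$ so that a cap of depth $h$ has mass at most $1/(2n)$. For $u_j\in U_{3\sqrt h}$, put
$$A_j=C(u_j,h),\qquad\psi_j(x)=h^{-1}\phi(u_j^{\mathsf T}x-1+h).$$
These caps are disjoint by (G3). Since $\psi_j\ge1/2$ on $C(u_j,h/2)$, facts (G1) and (G2) give
$$\sum_j\int\psi_j\,d\mu\ge\sum_j\int\psi_j^2\,d\mu\gtrsim h^{-\frac{d-1}2}\,h^{\frac{d+1}2}=h.\tag{6}$$

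Let $J$ index the caps that contain no input. Condition 2 holds by definition, and condition 1 by a union bound.

Every neuron of $L\sum_{j\in J}\xi_j\psi_j$ has a strictly negative preactivation at every input. Near this parameter the loss therefore equals $\frac1{2n}\sum_i(\beta-y_i)^2$, whose Hessian has top eigenvalue $1<\Lambda$. (If $J$ is empty, use one neuron that is inactive on all of $\mathbb B$.) So condition 3 holds. Lemma D.1 and (6) give the first bound in (3).

For the second bound, take $y\equiv0$ and $f=L\sum_{j\in J}\psi_j$. Then $\hat R(f)=0$, while (6) gives
$$\mathbb E\,R(f)\ge\tfrac12L^2\sum_j\int\psi_j^2\,d\mu\gtrsim L^2h .\qquad∎$$

## E Proof of Proposition 3.3: A Fixed Label Range

We apply Lemma D.1 to slices of larger caps.

**Construction.** Let $h=c\,(m/n)^{2/(d+1)}$. Cut each cap $C(u,h)$, $u\in U_{3\sqrt h}$, into $m$ slabs of equal width. To each slab attach a tent function:
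$$A_j=\{x\in\mathbb B:t<u^{\mathsf T}x<t+h/m\},$$
$$\psi_j=\phi(z)-2\phi(z-1)+\phi(z-2),\qquad z=\frac{2m(u^{\mathsf T}x-t)}h .$$
By (G1), each slab has mass $\lesssim h^{(d+1)/2}/m$. Choose $c=c(d)\in(0,1]$ so that this mass is at most $1/(4n)$.

Within one cap, the sum of the tents is at least $1/2$ on a set of depths of total length $h/2$. The density of the depth is nondecreasing, so this region has mass at least $\mu(C(u,h/2))$. As in (6), $\sum_j\int\psi_j\,d\mu\gtrsim h$.

Let $J$ index the empty slabs whose cap contains at most $m$ inputs. A slab is occupied with probability at most $1/4$. By Markov's inequality, its cap contains more than $m$ inputs with probability at most $1/4$. Conditions 1 and 2 follow.

**Flatness.** The function $f=L\sum_{j\in J}\xi_j\psi_j$ vanishes at every input. It uses at most $3m$ neurons per cap, each of the form $a\,\phi(u^{\mathsf T}x-t')$ with $t'\ge1-h$ and $|a|\le4Lm/h$. Almost surely no input lies on one of their thresholds. Realize each neuron with
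$$|v|=\sqrt{|a|h},\qquad w=\sqrt{|a|/h}\;u,\qquad b=\|w\|\,t' .$$
Where the neuron is active, its gradient in $(v,w,b)$ is $(w^{\mathsf T}x-b,\ vx,\ -v)$. This has squared norm at most $3|a|h\le12Lm$. Its Hessian has operator norm $\sqrt{1+\|x\|^2}\le2$. Both vanish where the neuron is inactive.

Let $\zeta$ be a unit direction. Write $\zeta_\beta$ for its output-bias coordinate and $\zeta_u$ for its block on the neurons of cap $u$. If $x_i$ lies in a cap $u$ that carries neurons, then
$$|\zeta^{\mathsf T}\nabla_\theta f(x_i)-\zeta_\beta|\le6m\sqrt L\,\|\zeta_u\|,\qquad|\zeta^{\mathsf T}\nabla_\theta^2f(x_i)\,\zeta|\le2\|\zeta_u\|^2 .$$
For all other inputs both left sides are zero. Each cap that carries neurons contains at most $m$ inputs, and $|y_i|\le D\le L$. By the triangle inequality in $\mathbb R^n$,
$$\begin{aligned}\zeta^{\mathsf T}\nabla^2\mathcal L\,\zeta&=\frac1n\sum_i\big(\zeta^{\mathsf T}\nabla_\theta f(x_i)\big)^2-\frac1n\sum_iy_i\,\zeta^{\mathsf T}\nabla_\theta^2f(x_i)\,\zeta\\&\le\Big(1+6\sqrt{Lm^3/n}\Big)^2+\frac{2Lm}n\ \le\ (1+6\sqrt\gamma)^2+2\gamma .\end{aligned}$$
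Since $\Lambda>1$, this is at most $\Lambda$ for a small enough $\gamma=\gamma(\eta)$. Condition 3 holds, and Lemma D.1 gives $\Delta(\tilde R)\gtrsim LDh$. ∎

## F Technical Lemmas

### F.1 Caps and Nets

**(G1)** *Under $\mu$, the depth $s=1-u^{\mathsf T}x$ has a density that is nondecreasing on $[0,1]$ and $\asymp s^{(d-1)/2}$ there. Hence $\mu(C(u,h))\asymp h^{(d+1)/2}$ for $0<h\le1$.*

*Proof.* The section of $\mathbb B$ at depth $s$ is a $(d-1)$-dimensional ball of radius $\sqrt{s(2-s)}$. ∎

**(G2)** *For $0<\rho\le3$, every unit vector is within $\rho$ of $U_\rho$, and $|U_\rho|\asymp\rho^{-(d-1)}$.*

*Proof.* The first claim follows from maximality. The set $\{x:|\|x\|-1|\le\rho/2\}$ has volume $\asymp\rho$. It contains the disjoint open balls of radius $\rho/2$ centered at the points of $U_\rho$, and it is covered by the concentric balls of radius $3\rho/2$. Comparing volumes gives the second claim. ∎

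**(G3)** *For $0<h\le1$, the caps $C(u,h)$ with $u\in U_{3\sqrt h}$ are disjoint.*

*Proof.* If $x\in C(u,h)$, then $\|x-u\|^2\le2-2u^{\mathsf T}x\le2h$. Two caps that meet therefore have centers within $2\sqrt{2h}<3\sqrt h$ of each other. ∎

### F.2 Textbook Inequalities

These are the only results we quote. The numbering refers to Mohri et al. (2018).

**(P1) Hoeffding's inequality** (Theorem D.2). If $Z\sim\mathrm{Binomial}(n,q)$, then $\mathbb P(Z\le nq/2)\le e^{-nq^2/2}$.

**(P2) Massart's lemma** (Theorem 3.7). If $S$ is a finite set of vectors of Euclidean norm at most $a$, then
$$\mathbb E\max_{z\in S}|\langle\sigma,z\rangle|\le a\sqrt{2\log(2|S|)} .$$

**(P3) The Rademacher bound for squares.** Let $\mathcal H$ be a fixed class of continuous functions from $\mathbb B\times[-D,D]$ to $[-1,1]$. With probability at least $1-\delta/2$,
$$\sup_{r\in\mathcal H}\Big|\mathbb E\,r^2-\frac1n\sum_ir(x_i,y_i)^2\Big|\le4\,\mathfrak R_n(\mathcal H)+\sqrt{\frac{\log(4/\delta)}{2n}} .$$
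This is the symmetrization bound (Theorem 3.3), applied to the classes $\{r^2\}$ and $\{1-r^2\}$ with failure probability $\delta/4$ each. The contraction lemma (Lemma 5.7) then removes the square, which is $2$-Lipschitz on $[-1,1]$.
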